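# Sort First: Optimal Per-Group Quantization Error by Reordering Channels Before the Hadamard Transform

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel reordering and the Hadamard transform are two cheap ways to lower per-group quantization error. PermuQuant combines them by sorting channels *after* the transform. We ask which operation should come first, and how close their best combination comes to the best rotation. We answer both questions in the uniform-noise model, where the error is proportional to the square of a crest factor $\kappa$. Two explicit functions $M\ge R$ of the channel second moments govern the answer. Sorting *before* a randomized Walsh–Hadamard transform gives $\kappa\le M+\sqrt2$ for every input distribution. On independent Gaussian channels, every choice of Hadamard matrix, signs and permutations has $\kappa\ge M-C$, where $C$ is an absolute constant. Reordering only afterwards can lose a factor $(2-o(1))\ln g$ in error at group size $g$. With at least $(\log_2 g)^2$ groups, a different permutation followed by a block Hadamard transform gives $\kappa\le R+9$. On the Gaussian input, no orthogonal matrix achieves less than $R-C$. This determines the crest factor of the best rotation for every Gaussian covariance, up to an additive constant.

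## 1 Introduction

A per-group quantizer cuts a vector into groups of $g$ entries and scales each group by its largest magnitude. Its error therefore depends on the coordinates in which the vector is written. A randomized Hadamard transform keeps the expected squared maximum of a group within a factor of about $2\ln g$ of the mean squared entry [2, 3]. Channel reordering instead uses calibration statistics to choose which entries share a scale.

PermuQuant [1] sorts channels by second moment. Under an extremal-control assumption, it proves that this is within $O(\log g)$ of the best partition. Its strongest variant, PermuQuant-H, adds a Hadamard transform. Appendix D of [1] places the permutation after the transform, on the ground that the transform would mix a previously chosen order. Yet if the channels are centered and uncorrelated, all outputs of a full Hadamard transform have the same second moment, and nothing is left to sort. On which side of the transform does the permutation belong?

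The **key insight** is that *the input order determines the correlations inside each output group*. With a sorted input, the strongest channels are constant on each group, the next strongest are constant on its halves, and so on. Each group becomes a branching random walk, whose maximum can be much smaller than that of independent entries. Our main work is to prove that no other Hadamard matrix makes the maximum smaller, beyond an additive constant.

Our contributions are as follows.

- We show that sorting before the transform is optimal among all Hadamard matrices, signs and permutations that can be chosen from second moments (Theorem 3.2). The upper bound needs no distributional assumption, and one order serves all group sizes.
- We show that even the best permutation after the transform can lose a factor $(2-o(1))\ln g$, which is asymptotically the largest possible loss (Proposition 3.3).
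- We determine the optimum over all orthogonal matrices and attain it with a permutation and a block Hadamard transform (Theorem 3.4). Insisting on a full Hadamard matrix costs a factor $\Theta(\log\log g)$ in the worst case.

Optimality here is up to an additive constant in the crest factor. This means a constant factor in error in all cases, and a factor $1+o(1)$ whenever the crest factor grows.

## 2 Related Work

### 2.1 Reordering and Rotation

RPTQ [4] and PermuQuant [1] group channels with similar statistics. RotateKV [5] also reorders after a Hadamard transform. DuQuant [6] and PeRQ [7] use permutations to balance mass across rotation blocks, and PeRQ proves upper bounds on the resulting outliers. GHA [8] fits a signed permutation before the transform by greedy search.

Two constructions are closest to ours. OSCAR [9] composes a sorted eigenbasis with a Hadamard matrix and a bit reversal. The transform in Sec. 3.2 is essentially this one, with random signs added, and our contribution there is its error formula and optimality. PrismQuant [10] maps leading eigenvectors to group-constant directions and proves optimality for that alignment objective. Those directions form the root of our tree.

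SpectrumQuant [11] optimizes a surrogate based on the largest coordinate variance. On independent centered channels, this surrogate does not distinguish between Hadamard matrices. WUSH [12] treats non-orthogonal transforms, and its guarantee for integer grids leaves a factor that grows with $g$. The survey [13] lists guarantees for the extreme-value objective as an open problem. We treat the expected squared group maximum itself, for orthogonal transforms, while keeping the uniform-noise model.

### 2.2 Maxima of Random Series

Salem and Zygmund [14] and Marcus and Pisier [15] estimate suprema of random Fourier series up to constant factors, including in terms of rearranged coefficients. Kashin and Tzafriri [16] prove lower bounds for more general orthonormal systems. For processes indexed by a tree, the concave-majorant formula below is the ground state of Derrida's generalized random energy model [17, 18]. Our upper bound uses the exponential-moment recursion of that theory. Our lower bound borrows the second-moment method with cube-root tubes from branching random walks [19]. The new step is to prove the tree value as a lower bound, with leading constant one, for matrices that have no tree or group structure.

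## 3 Method

Sec. 3.1 defines the objective. Sec. 3.2 compares the two placements of the permutation. Sec. 3.3 treats arbitrary rotations. Throughout, $C$ denotes an absolute constant whose value may change.

### 3.1 Background

Let $g=2^m$ with $m\ge1$, and let $d=Kg$. The contiguous groups are $G_1,\dots,G_K$. Define the norm

$$\|y\|_{(g)}^2=g\sum_{k=1}^K\max_{t\in G_k}y_t^2 .$$

We quantize $y=Ux$, where $x\in\mathbb R^d$ is random and $U$ is orthogonal. The matrix $U$ may be random, independently of $x$. The step in group $k$ is $\max_{G_k}|y_t|/Q$, where $Q$ is the largest integer level. As in [1], rounding errors are modeled as uniform over one step. The expected squared error is then

$$\mathcal E=\frac{\mathbb E\|x\|_2^2}{12Q^2}\,\kappa(U,x)^2,\qquad \kappa(U,x)^2:=\frac{\mathbb E\|Ux\|_{(g)}^2}{\mathbb E\|x\|_2^2}\ge1 .$$

We call $\kappa$ the *crest factor*. The true round-to-nearest error is at most $3\mathcal E$.

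An orthogonal matrix is *flat* if all its entries are $\pm d^{-1/2}$. A normalized Hadamard matrix remains flat under any signs and permutations on either side.

### 3.2 Lower Quantization Error by Sorting First

**Motivation.** We seek the best flat matrix given the statistics that PermuQuant collects, namely $\lambda_i=\mathbb Ex_i^2$. Label the channels so that $\lambda_0\ge\dots\ge\lambda_{d-1}$, and let $\Lambda=\sum_i\lambda_i\in(0,\infty)$. Divide them into *bands*

$$B_0=\{0,\dots,K-1\},\qquad B_j=\{K2^{j-1},\dots,K2^j-1\}\quad(1\le j\le m).$$

The energy share of band $j$ is $a_j=\Lambda^{-1}\sum_{i\in B_j}\lambda_i$.

**Intuition.** For $N=2^n$, the Walsh–Paley matrix is

$$W_N(t,i)=N^{-1/2}(-1)^{\sum_{r=0}^{n-1}t_r\,i_{n-1-r}},$$

where $t=\sum_r t_r2^r$ and $i=\sum_r i_r2^r$ are binary expansions. It is the usual Hadamard matrix with bit-reversed columns. If $i<2^e$, column $i$ depends only on the $e$ leading bits of $t$.

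Inside one group of $W_dx$, a channel of $B_j$ therefore depends only on the first $j$ bits of the position. The bands $B_0,\dots,B_j$ together produce at most $2^j$ distinct values there.

**Sorted Hadamard transform.** Let $D$ be a diagonal matrix of independent uniform signs. For $d$ a power of two, let

$$U_{\rm sort}=W_dD$$

act on the sorted channels.

Put $c=2\ln2$. For $b\in\mathbb R_{\ge0}^{m+1}$, let $\bar b_1\ge\dots\ge\bar b_m$ be the slopes of the least concave majorant of $j\mapsto b_1+\dots+b_j$ on $\{0,\dots,m\}$. Define

$$M(b)=\sum_{j=1}^m\sqrt{c\,\bar b_j},\qquad R(b)=\Big(c\sum_{j=1}^m j\,b_j\Big)^{1/2}.$$

Call $\beta\in\mathbb R^m_{\ge0}$ *feasible* if $\sum_{l\le j}\beta_l^2\le cj$ for every $j$.

**Proposition 3.1 (Variational formulas).** *We have*

$$M(b)=\max_{\beta\ \mathrm{feasible}}\sum_{j=1}^m\beta_j\sqrt{b_j}=\inf_{w_1\ge\dots\ge w_m>0}\ \frac12\sum_{j=1}^m\Big(\frac{b_j}{w_j}+cw_j\Big).\tag{1}$$

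*The function $M^2$ is concave, nondecreasing and homogeneous of degree one. With $h_m=\sum_{j=1}^m1/j$,*

$$R(b)^2\le M(b)^2\le h_mR(b)^2,\qquad M(b)^2\le2\ln g\sum_jb_j .\tag{2}$$

The proof is in Appendix B.1.

**Theorem 3.2 (Optimality of sorting first).** *Let $d$ be a power of two, and let $g=2^m\le d$.*

1. *For every distribution of $x$ with second moments $\lambda$,*
$$\kappa(U_{\rm sort},x)\le M(a)+\sqrt2 .$$
2. *If the channels are independent centered Gaussians, then every flat $U$ satisfies*
$$\kappa(U,x)\ge M(a)-C .$$

The two parts are proved in Appendices B.2 and B.3. Together they show that $M(a)$ is, up to an additive constant, the minimax crest factor of flat transforms given the second moments. The matrix $U_{\rm sort}$ does not depend on $g$.

**Reordering afterwards.** Output permutations preserve flatness, so Theorem 3.2 already limits what they can add to sorting first. They also cannot replace it. We model an uncalibrated input order by a uniformly random permutation $\Pi$. Let $\gamma_g\sim\sqrt{2\ln g}$ be the expected maximum of $g$ independent standard Gaussians.

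**Proposition 3.3 (Limits of reordering afterwards).** *Let $d$ be a power of two, and let the channels be independent centered Gaussians. Suppose that*

$$\eta:=2\Big(\ln d\sum_i\lambda_i^2/\Lambda^2\Big)^{1/2}<1 .$$

*With probability at least $1-1/d$ over $\Pi$, every permutation matrix $P$ satisfies*

$$\kappa(PW_d\Pi,x)\ge\sqrt{1-\eta}\;\gamma_g .$$

*Here $\kappa$ is evaluated with $\Pi$ fixed, and $P$ may depend on $\Pi$.*

See Appendix B.4 for the proof. For example, take $K=g$ and let $K$ equally strong channels carry all the energy. Then $\eta\to0$, so reordering afterwards leaves $\kappa^2\ge(2-o(1))\ln g$. Sorting first makes every group constant, so $\kappa=1$. No asymptotically larger gap is possible: by Lemma B.1, every flat matrix has $\kappa\le\sqrt{2\ln g}+\sqrt2$ on independent centered Gaussian channels.

### 3.3 The Best Rotation

**Banded placement.** A flat matrix puts every band into every group, where their peaks can add. It is better to give the strong bands groups of their own. Let

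$$J=\sum_jja_j,\qquad e_j=j+\big\lceil\log_2\big(8(1+J)(j+1)^2\big)\big\rceil .$$

Call band $j$ *reserved* if $e_j<m$. Define a permutation $P$ as follows.

1. Give each reserved band $\lceil|B_j|/2^{e_j}\rceil$ groups. Place its channels within the first $2^{e_j}$ positions of these groups.
2. Fill the vacant positions of these groups with the channels of smallest second moment. Call these channels the *padding*.
3. Put the remaining channels in the remaining groups, in any order.

Set $U_{\rm band}=(I_K\otimes W_g)PD$. Applying it takes $O(d\log g)$ operations.

**Theorem 3.4 (Optimality among all rotations).**

1. *If $K\ge m^2$, the placement is well defined, and every distribution with second moments $\lambda$ satisfies*
$$\kappa(U_{\rm band},x)\le R(a)+9 .$$
2. *For any $K$, if the channels are independent centered Gaussians, then every orthogonal $U$ satisfies*
$$\kappa(U,x)\ge R(a)-C .$$

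The two parts are proved in Appendices B.5 and B.3. The second covers plain reordering, block transforms and learned dense rotations.

**Corollary 3.5 (Arbitrary covariance).** *Let $x\sim N(0,\Sigma)$, where $\Sigma\neq0$ has eigenvalues $\lambda_0\ge\dots\ge\lambda_{d-1}$. If $K\ge m^2$, then*

$$\Bigg|\min_{U\ \mathrm{orthogonal}}\kappa(U,x)-\bigg(\frac{2}{\operatorname{tr}\Sigma}\sum_{i\ge K}\lambda_i\ln\frac{i+1}{K}\bigg)^{1/2}\Bigg|\le C .$$

*Proof.* Apply Theorem 3.4 in an eigenbasis of $\Sigma$. For $i\in B_j$ with $j\ge1$ we have $j=\lceil\log_2((i+1)/K)\rceil$. Hence the expression under the root differs from $R(a)^2$ by at most $c$. ∎

**Joint criterion.** In a linear layer the same matrix acts on the activation $x$ and on a randomly selected weight column $x'$. Normalize both to unit expected energy. The mean of their relative errors is proportional to

$$\bar\kappa(U)^2=\tfrac12\big(\kappa(U,x)^2+\kappa(U,x')^2\big).$$

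For this objective, sorting by an arithmetic mean is asymptotically within a factor two of the best flat transform.

**Corollary 3.6 (Joint sorting).** *Let $d$ be a power of two, and define the order and $a$ from $\lambda_i=\frac12(\mathbb Ex_i^2+\mathbb Ex_i'^2)$. Then $\bar\kappa(U_{\rm sort})\le M(a)+\sqrt2$. If all coordinates of $x$ and $x'$ are independent centered Gaussians, every flat $U$ has $\bar\kappa(U)\ge(M(a)-C)/\sqrt2$.*

*Proof.* For the upper bound, apply Theorem 3.2 to the equal mixture of the two laws. For the lower bound, apply it to $(x+x')/\sqrt2$. By the triangle inequality, this vector has crest factor at most $\sqrt2\,\bar\kappa(U)$. ∎

## 4 Comparisons

### 4.1 Settings

The comparisons below follow from the theorems and are not experiments. We take independent centered Gaussian channels with $K=g\to\infty$, and report $\kappa^2$ to leading order. The column "After" uses a random input order and the best output permutation. Its entries hold with probability tending to one.

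### 4.2 Comparison of the Three Pipelines

| Second moments | After | Sort first | Best rotation |
|---|---|---|---|
| All equal | $2\ln g$ | $2\ln g$ | $2\ln g$ |
| $\lambda_i\propto1/(i+1)$ | $2\ln g$ | $\ln g$ | $\frac12\ln g$ |
| Constant on bands, $a_j\propto j^{-2}$, $a_0=a_1$ | $2\ln g$ | $\Theta((\ln\ln g)^2)$ | $\Theta(\ln\ln g)$ |
| $K$ equal, the rest zero | $2\ln g$ | $1$ | $1$ |

In every row $\eta\to0$, which gives the first column of values. In the second row, $a_j=(1+o(1))/(2m)$ uniformly for $j\ge1$. Thus $M^2\sim cm/2$ and $R^2\sim cm/4$. In the third row, $\bar a_j=a_j$, so $M^2=ca_1h_m^2$ and $R^2=ca_1h_m$.

### 4.3 The Cost of a Full Hadamard Matrix

Let $K\ge m^2$ be a power of two. Write $\kappa_{\rm flat}$ and $\kappa_{\rm orth}$ for the optimal crest factors over flat and orthogonal matrices. By (2) and the two theorems,

$$\kappa_{\rm flat}\le\sqrt{h_m}\,(\kappa_{\rm orth}+C)+\sqrt2 .$$

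Since $\kappa_{\rm orth}\ge1$, the ratio of the errors is always $O(\log\log g)$. The third row has ratio $(1+o(1))\ln\ln g$, so this order is tight.

## 5 Conclusion

When a transform is chosen from channel second moments, the permutation belongs before the Hadamard matrix. Sorting first attains the best crest factor of any flat transform, up to an additive constant. With enough groups, separating the bands before a block Hadamard transform does the same against all rotations. Both optima have closed forms, and both lower bounds come from one inequality for Gaussian maxima.

## Appendix A: Table of Contents

- Appendix B: proofs of the variational formulas, the upper and lower bounds, and the limit on reordering afterwards.
- Appendix C: limitations.

## Appendix B: Proofs

We use the following known results.

- **(F1)** Efron–Stein [20]. If a function of independent uniform signs changes by at most $2|\alpha_i|$ when sign $i$ flips, its variance is at most $\sum_i\alpha_i^2$.
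- **(F2)** Gaussian concentration [20]. A 1-Lipschitz function of a standard Gaussian vector exceeds its median by more than $u\ge0$ with probability at most $e^{-u^2/2}$.
- **(F3)** The median of a convex function of a Gaussian vector is at most its mean [21].
- **(F4)** For a centered Gaussian measure $\gamma$ and closed symmetric convex sets $S,S'$, we have $\gamma(S\cap S')\ge\gamma(S)\gamma(S')$ [22].
- **(F5)** Standard Brownian motion stays in $[-h,h]$ up to time $\tau$ with probability at least $\frac12\exp(-\pi^2\tau/(8h^2))$ [23].
- **(F6)** Sudakov–Fernique [20]. If centered Gaussian vectors satisfy $\mathbb E(y_s-y_t)^2\ge\mathbb E(z_s-z_t)^2$ for all $s,t$, then $\mathbb E\max_ty_t\ge\mathbb E\max_tz_t$.

### B.1 Proof of Proposition 3.1

For feasible $\beta$ and nonincreasing $w\ge0$, summation by parts gives

$$\sum_jw_j\beta_j^2\le c\sum_jw_j .\tag{3}$$

Since $\beta_j\sqrt{b_j}\le\frac12(b_j/w_j+w_j\beta_j^2)$, the maximum in (1) is at most the infimum.

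Consider a maximal interval on which $\bar b$ is constant. The majorant touches the original function at both ends. So the partial sums of $b$ within this interval are at most those of $\bar b$, and their totals agree. It follows that $\beta_j=\sqrt{cb_j/\bar b_j}$ is feasible and has value $M(b)$. Here we put $\beta_j=0$ when $\bar b_j=0$, in which case $b_j=0$. The value of $w_j=\sqrt{\bar b_j/c}+\epsilon$ tends to $M(b)$ as $\epsilon\downarrow0$. This proves (1).

Optimizing over scalar multiples of $w$ gives

$$M(b)^2=c\inf_w\Big(\sum_{j\ge1}b_j/w_j\Big)\Big(\sum_{j\ge1}w_j\Big).$$

This is an infimum of nonnegative linear forms in $b$, so it is concave, nondecreasing and homogeneous. The choices $w_j=1/j$ and $w_j=1$ give the upper bounds in (2).

For the lower bound, assume $S=\sum_llb_l>0$ and take $\beta_j=j\sqrt{cb_j/S}$. This is feasible because $\sum_{l\le j}l^2b_l\le jS$. Its value is $R(b)$. ∎

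### B.2 Proof of the Upper Bound in Theorem 3.2

**Lemma B.1 (Tree bound).** *Let $\varepsilon_i$ be independent uniform signs, indexed by a finite disjoint union $I_0\cup\dots\cup I_m$. For $i\in I_j$, let $\chi_i:\{0,1\}^m\to\{\pm1\}$ depend only on the first $j$ bits. Put*

$$y_t=\sum_i\varepsilon_i\alpha_i\chi_i(t),\qquad b_j=\sum_{i\in I_j}\alpha_i^2,\qquad\sigma^2=\sum_{j=0}^mb_j .$$

*Then $(\mathbb E\max_ty_t^2)^{1/2}\le M(b)+\sqrt2\,\sigma$. If all indices lie in $I_e$, this bound equals $(\sqrt{ce}+\sqrt2)\sigma$.*

*Proof.* For a binary word $u$ of length $j$, let $Y(u)=\sum_{i\in I_j}\varepsilon_i\alpha_i\chi_i(u)$. Set $V(u)=0$ for words of length $m$. For shorter words set

$$V(u)=\max_{u'\in\{u0,u1\}}\big(Y(u')+V(u')\big).$$

Fix $w_1\ge\dots\ge w_m>0$ and put $A_j=\frac12\sum_{l\ge j}(b_l/w_l+cw_l)$, with $A_{m+1}=0$. We show by downward induction that every word $u$ of length $j-1$ satisfies

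$$w_j\ln\mathbb Ee^{V(u)/w_j}\le A_j .$$

Let $u'$ be a child of $u$. The function $w\mapsto w\ln\mathbb Ee^{V(u')/w}$ is nonincreasing. So the induction hypothesis gives $\mathbb Ee^{V(u')/w_j}\le e^{A_{j+1}/w_j}$, and this is trivial for $j=m$. Also $Y(u')$ is independent of $V(u')$, and $\mathbb Ee^{Y(u')/w_j}\le e^{b_j/(2w_j^2)}$. Summing over the two children gives

$$\mathbb Ee^{V(u)/w_j}\le2\,e^{b_j/(2w_j^2)}e^{A_{j+1}/w_j}=e^{A_j/w_j}.$$

By Jensen's inequality and (1), $\mathbb EV(\emptyset)\le M(b)$.

Let $V_\pm=\max_t(\pm y_t)$. These two variables have the same law, and $V_+=Y(\emptyset)+V(\emptyset)$. Each therefore has mean at most $M(b)$. By (F1), each has variance at most $\sigma^2$. Taking $L^2$ norms in

$$\max_t|y_t|\le M(b)+\max_\pm|V_\pm-\mathbb EV_\pm|$$

proves the bound. The last assertion follows from the definition of $M$. ∎

To prove the upper bound, condition on $x$. Apply the lemma to each group with $I_j=B_j$ and $\alpha_i=x_i/\sqrt d$. Writing $X_j=\sum_{i\in B_j}x_i^2$, we get

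$$\mathbb E_D\|U_{\rm sort}x\|_{(g)}^2\le\big(M(X)+\sqrt2\,\|x\|_2\big)^2 .$$

Concavity gives $\mathbb EM(X)^2\le M(\mathbb EX)^2=\Lambda M(a)^2$. Minkowski's inequality now yields $\kappa\le M(a)+\sqrt2$. ∎

### B.3 Proof of the Lower Bounds in Theorems 3.2 and 3.4

The next lemma assumes only that band $j$ has little energy in any single direction. We write $\operatorname{avg}_t$ for the uniform average.

**Lemma B.2 (The tree value is a lower bound).** *Let $\xi_0,\dots,\xi_m$ be independent standard Gaussian vectors. For $t$ in a finite set, let $y_t=\sum_{j=0}^m\langle v_{t,j},\xi_j\rangle$. Suppose that*

$$\operatorname{avg}_t\langle v_{t,j},u\rangle^2\le2^{1-j}\quad\text{for all }j\ge1\text{ and all unit vectors }u.\tag{4}$$

*Put $b_j(t)=\|v_{t,j}\|_2^2$ and $s_t^2=1+\sum_{j=0}^mb_j(t)$. Then*

$$\big(\operatorname{avg}_tM(b(t))^2\big)^{1/2}\le\mathbb E\max_t|y_t|+C\big(\operatorname{avg}_ts_t^2\big)^{1/2}.$$

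*Proof.* For each $t$ we construct a probability density under which $y_t$ has mean close to $M(b(t))$. We then show that a mixture of these densities is bounded in $L^2$.

**Step 1: choose the shifts.** Fix $t$, and let $\beta$ attain the maximum in (1) for $b(t)$. Call $j\in\{1,\dots,m\}$ *active for $t$* if

$$j^{2/3}>60\quad\text{and}\quad b_j(t)\ge s_t^2j^{-4}.$$

Put $\theta_j=(1-60j^{-2/3})\beta_j$ for active $j$, and $\theta_j=0$ otherwise. Let $\Theta_t=\sum_j\theta_j\sqrt{b_j(t)}$.

Since $\beta_j\le\sqrt{cj}$, the indices with $b_j(t)<s_t^2j^{-4}$ contribute at most $s_t\sqrt c\sum_jj^{-3/2}$ to $M(b(t))$. Every other index satisfies $\beta_j-\theta_j\le60j^{-2/3}\beta_j$. By Cauchy–Schwarz and (3),

$$\sum_jj^{-2/3}\beta_j\sqrt{b_j(t)}\le s_t\Big(c\sum_jj^{-4/3}\Big)^{1/2}.$$

Both series converge, so

$$\Theta_t\ge M(b(t))-Cs_t .\tag{5}$$

The factors $1-60j^{-2/3}$ increase with $j$. Hence every active $L$ satisfies

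$$\tfrac12\sum_{j\le L}\theta_j^2\le(1-60L^{-2/3})^2L\ln2\le(L-60L^{1/3})\ln2 .\tag{6}$$

**Step 2: construct the densities.** In this step, vectors and sums are restricted to active indices. For $n\ge0$, let $S_n$ be the set of vectors $z$ such that every active $j\in[2^n,2^{n+1})$ satisfies

$$|z_j|\le j,\qquad\Big|\sum_{2^n\le l\le j}\theta_lz_l\Big|\le2^{n/3}.$$

These sets are symmetric and convex, and they constrain disjoint blocks of coordinates. Let $q_n$ be the standard Gaussian measure of $S_n$.

The first family of constraints has probability at least $1-\sum_{j\ge1}\mathbb P(|N(0,1)|>j)\ge\frac12$. The partial sums in the second family are distributed as a Brownian motion sampled at times at most $c2^{n+1}$. By (F4) and (F5),

$$q_n\ge\tfrac14\exp\big(-\tfrac{\pi^2c}{4}2^{n/3}\big)\ge\exp(-5\cdot2^{n/3}).$$

Let $z$ be standard Gaussian conditioned on $\bigcap_nS_n$. The density of $\zeta=\theta+z$ with respect to standard Gaussian measure is

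$$f_t(\zeta)=\exp\Big(\sum_j\big(\theta_j\zeta_j-\tfrac12\theta_j^2\big)\Big)\prod_n\frac{\mathbf 1[\zeta-\theta\in S_n]}{q_n}.$$

By symmetry, this law has mean $\theta$. On its support, $|\zeta_j|\le j+\sqrt{cj}\le3j$.

Let $f_t^L$ be the marginal density of the coordinates $j\le L$, again with respect to Gaussian measure, with $f_t^0=1$. We claim that

$$f_t^L\le2^Le^{-11L^{1/3}}\quad\text{if }L=0\text{ or }L\text{ is active for }t.\tag{7}$$

Let $L$ be active. Blocks that begin after $L$ integrate to one. In the block containing $L$, drop the constraints with index greater than $L$. The exponential factors for those indices then integrate to one.

The remaining exponent is $\frac12\sum_{j\le L}\theta_j^2+\sum_{j\le L}\theta_jz_j$. The retained constraints bound the contribution of block $n$ to the second sum by $2^{n/3}$. Including the factors $1/q_n$, we obtain

$$\ln f_t^L\le\tfrac12\sum_{j\le L}\theta_j^2+6\sum_{n:\,2^n\le L}2^{n/3}\le\tfrac12\sum_{j\le L}\theta_j^2+30L^{1/3}.$$

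Now (7) follows from (6), because $60\ln2>41$.

For active $j$, put $\zeta_{t,j}=\langle v_{t,j},\xi_j\rangle/\|v_{t,j}\|_2$. For fixed $t$ these are independent standard Gaussians. Let $Z_t=f_t(\zeta_t)$, with $Z_t=1$ if no index is active. The other terms of $y_t$ are centered and independent of $Z_t$. Therefore

$$\mathbb EZ_t=1,\qquad\mathbb E[Z_ty_t]=\Theta_t .\tag{8}$$

**Step 3: bound the second moment.** Let $\pi_t=s_t^2/\sum_{t'}s_{t'}^2$ and $Z=\sum_t\pi_tZ_t$. We show that $\mathbb EZ^2\le C$.

Fix $t$ and $t'$, possibly equal. For $j$ active for both, let $r_j=\mathbb E\zeta_{t,j}\zeta_{t',j}$. Let $L=L(t,t')$ be the largest such $j$ with $|r_j|>j^{-4}$, and put $L=0$ if there is none.

For $|r|\le\frac12$, the density of a standard Gaussian pair with correlation $r$, relative to an independent pair, is

$$\frac1{\sqrt{1-r^2}}\exp\frac{2r\zeta\zeta'-r^2(\zeta^2+\zeta'^2)}{2(1-r^2)}\le\exp\big(r^2+2|r\zeta\zeta'|\big).$$

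For a commonly active $j>L$, this is at most $e^{19/j^2}$ wherever $Z_tZ_{t'}\ne0$. Different levels $j$ are independent. We may thus replace all pairs above level $L$ by independent pairs, at the cost of a factor $C_1=\exp(19\sum_jj^{-2})$. Integrating out all coordinates above $L$ and using (7) gives

$$\mathbb E[Z_tZ_{t'}]\le C_1\,\mathbb E\big[f_t^L(\zeta_t)f_{t'}^L(\zeta_{t'})\big]\le C_12^Le^{-11L^{1/3}}.\tag{9}$$

The last step uses $\mathbb Ef_{t'}^L(\zeta_{t'})=1$.

Next fix $t$ and an index $L$ active for $t$, and put $u=v_{t,L}/\|v_{t,L}\|_2$. If $L(t,t')=L$, then

$$\langle v_{t',L},u\rangle^2=r_L^2\,b_L(t')\ge L^{-12}s_{t'}^2 .$$

By (4), and since every $s_{t'}\ge1$,

$$\sum_{t':\,L(t,t')=L}\pi_{t'}\le L^{12}2^{1-L}.$$

Combining this with (9) yields

$$\mathbb EZ^2\le C_1\Big(1+2\sum_{L\ge1}L^{12}e^{-11L^{1/3}}\Big)\le C .$$

**Step 4: return to the original measure.** Let $\mu$ be the median of $\max_t|y_t|$. By (F3), $\mu\le\mathbb E\max_t|y_t|$. The function

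$$F=\max_t\frac{(|y_t|-\mu)_+}{s_t}$$

is 1-Lipschitz in $(\xi_0,\dots,\xi_m)$ and vanishes with probability at least $\frac12$. By (F2), $\mathbb EF^4\le8$.

Since $y_t\le\mu+s_tF$, equation (8) and Jensen's inequality give $(\Theta_t-\mu)_+^2\le s_t^2\,\mathbb E[Z_tF^2]$. Summing over $t$ and applying Cauchy–Schwarz,

$$\sum_t(\Theta_t-\mu)_+^2\le\mathbb E[ZF^2]\sum_ts_t^2\le C\sum_ts_t^2 .$$

By (5), $M(b(t))\le\mu+(\Theta_t-\mu)_++Cs_t$. Minkowski's inequality over $t$ proves the lemma. ∎

**Completing the lower bounds.** By conditioning, we may take $U$ deterministic. Rescale so that $\Lambda=d$. Then $y=Ux$ has the form in Lemma B.2, with

$$v_{t,j}=\big(U_{ti}\sqrt{\lambda_i}\big)_{i\in B_j}.$$

For $i\in B_j$ with $j\ge1$, monotonicity gives $\lambda_i\le d/(i+1)\le g2^{1-j}$. By orthogonality, every unit vector $u\in\mathbb R^{B_j}$ satisfies

$$\sum_{t\in G_k}\langle v_{t,j},u\rangle^2\le\sum_{t=0}^{d-1}\langle v_{t,j},u\rangle^2=\sum_{i\in B_j}\lambda_iu_i^2\le g2^{1-j}.$$

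So (4) holds in each group. Moreover,

$$\kappa^2=\frac1K\sum_k\mathbb E\max_{t\in G_k}y_t^2,\qquad\frac1d\sum_tb(t)=a,\qquad\frac1d\sum_ts_t^2=2 .$$

Apply the lemma to each group, and then Minkowski's inequality over the groups. This gives

$$\kappa(U,x)\ge\Big(\frac1d\sum_tM(b(t))^2\Big)^{1/2}-C .\tag{10}$$

If $U$ is flat, then $b(t)=a$ for every $t$. This proves Theorem 3.2(2).

For general $U$, use $M^2\ge R^2$ and the linearity of $R^2$. The average in (10) is then at least $R(a)^2$. This proves Theorem 3.4(2). ∎

### B.4 Proof of Proposition 3.3

Rescale so that $\Lambda=d$, and put $p_i=\lambda_i/d$. Every coordinate of $y=W_d\Pi x$ has variance one. The correlation of two distinct coordinates is $\sum_ip_i\chi(\Pi(i))$, where $\chi$ is one of the $d-1$ nonconstant Walsh characters.

Each such $\chi$ is balanced. Match its positive positions with its negative positions, and condition on the unordered pair of channels in each matched pair. The correlation becomes a sum of independent signs with coefficients $p_i-p_{i'}$. The squares of these coefficients sum to at most $\sum_ip_i^2$. By Hoeffding's inequality, the correlation exceeds $\eta$ with probability at most $d^{-2}$.

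Thus, with probability at least $1-1/d$, we have $\mathbb E(y_s-y_t)^2\ge2(1-\eta)$ for all $s\ne t$. By (F6), every set of $g$ coordinates then has expected maximum at least $\sqrt{1-\eta}\,\gamma_g$. Jensen's inequality gives the claim for every $P$. ∎

### B.5 Proof of the Upper Bound in Theorem 3.4

**The placement exists.** If no band is reserved, there is no padding and nothing to check. Otherwise, $e_j\ge j+3$ implies that $m\ge4$ and that $B_m$ is not reserved. Since $|B_j|\le K2^j$, the number of reserved groups is at most

$$m+\frac{K}{8(1+J)}\sum_{j\ge0}\frac1{(j+1)^2}\le\delta K,\qquad\delta:=\frac mK+\frac1{4(1+J)} .$$

From $K\ge m^2$ and $J\le m$ we get $\delta\le\frac12$ and $\delta J\le\frac54$. The padding has at most $\delta d\le|B_m|$ channels. It therefore consists of the weakest channels of $B_m$, and its energy share is at most $2\delta a_m$.

**The error bound.** If $v\in\mathbb R^g$ is supported on its first $2^e$ positions, with $e\le m$, then Lemma B.1 gives

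$$g\,\mathbb E_D\|W_gDv\|_\infty^2\le(\sqrt{ce}+\sqrt2)^2\|v\|_2^2 .\tag{11}$$

Write $x=x^{\rm main}+x^{\rm pad}$, where $x^{\rm pad}$ keeps only the padding channels. For $x^{\rm main}$, apply (11) with $e=e_j$ in the groups reserved for band $j$. In the other groups use $e=m$. Every band present there has $e_j\ge m$. Hence

$$\Big(\frac{\mathbb E\|U_{\rm band}x^{\rm main}\|_{(g)}^2}{\Lambda}\Big)^{1/2}\le\Big(\sum_ja_j(\sqrt{ce_j}+\sqrt2)^2\Big)^{1/2}\le\Big(c\sum_ja_je_j\Big)^{1/2}+\sqrt2 .$$

By concavity of the logarithm and the bound $\log_2(1+J)\le2\sqrt J$,

$$\sum_ja_je_j\le J+4+3\log_2(1+J)\le(\sqrt J+3)^2 .$$

Since $R(a)=\sqrt{cJ}$, the main part contributes at most $R(a)+3\sqrt c+\sqrt2$.

For the padding, if there is any, apply (11) with $e=m$. Since $ma_m\le J$, its contribution is at most

$$\sqrt{2\delta a_m}\,(\sqrt{cm}+\sqrt2)\le\sqrt{2c\delta J}+2\sqrt\delta\le\sqrt{5c/2}+\sqrt2 .$$

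The triangle inequality gives

$$\kappa(U_{\rm band},x)\le R(a)+3\sqrt c+\sqrt{5c/2}+2\sqrt2<R(a)+9 .\qquad∎$$

## Appendix C: Limitations

The constant in the lower bounds is large and has not been optimized. The theorems therefore do not rank methods at a fixed small group size such as $g=32$, and we have not tested the transforms on trained models.

The lower bounds concern Gaussian inputs, and hence the worst case given the second moments. Means and correlations in real activations can make the Hadamard outputs unequal in strength. Reordering afterwards can exploit this, so our results are consistent with the gains reported in [1].

Finally, we study reconstruction error under orthogonal transforms in the uniform-noise model. We do not treat floating-point grids or non-orthogonal transforms. For fewer than $(\log_2g)^2$ groups the lower bound of Theorem 3.4 still holds, but we do not give a matching construction.
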